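# M-convex Barriers for Base Polytopes

Claude

*Autonomous unpublished manuscript*

**— Existence and a Doubly Exponential Lower Bound on the Parameter —**

**Abstract**

Murota–Shioura (2002) extended M-convexity and L-convexity to closed convex functions over the real space. We ask whether a base polytope has a self-concordant barrier that is itself M-convex, and how large its parameter must be. We prove that every bounded base polyhedron in $\mathbf R^n$ has such a barrier with parameter at most $n^{O(n)}2^{2^n}$. We also prove that, for all large $n$, there is an integral base polytope on which every M-convex barrier has parameter at least $2^{\Omega(2^n/n^{9/2})}$. In contrast, parameter $n$ suffices when M-convexity is not required, and every L-convex set has an L-convex barrier with parameter at most $n(n-1)$.

**Keywords:** base polyhedron, submodular function, M-convex function, L-convex function, self-concordant barrier.

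## 1 Introduction

Interior-point methods represent a convex set by a self-concordant barrier, whose parameter governs the standard bound on the number of Newton steps. Nesterov–Nemirovskii [14] showed that every convex body in $\mathbf R^n$ has a barrier with parameter $O(n)$, and parameter $n$ is now known to suffice [3, 4, 9]. When the set has combinatorial structure, it is natural to want a barrier with the same structure. For base polytopes of submodular functions, this structure is M-convexity [12]. Murota–Shioura [13] extended M-convexity beyond polyhedral and quadratic functions, and observed that the effective domain then need not be closed [13, Remark 3.5]. Their class thus has room for barriers. In this paper, we ask whether it contains a barrier for every base polytope, and at what cost in the parameter. We know of no earlier treatment of this question.

Following [13], a closed proper convex function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *M-convex* if it has the following property, where $\chi_i$ is the $i$-th unit vector:

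**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $i$ with $x(i)>y(i)$, there are $j$ with $x(j)<y(j)$ and $\alpha_0>0$ such that
$$f(x)+f(y)\ge f(x-\alpha(\chi_i-\chi_j))+f(y+\alpha(\chi_i-\chi_j))\qquad(0\le\alpha\le\alpha_0).$$

A closed proper convex function $g$ is *L-convex* if it is submodular, that is, $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$, and is affine with a fixed slope in the direction $\mathbf 1=(1,\dots,1)$. The conjugacy theorem [13, Theorem 1.1] states that $f$ is M-convex if and only if $f^\bullet(p)=\sup_x\{\langle p,x\rangle-f(x)\}$ is L-convex.

For a barrier $f$ on a base polytope, M-convexity therefore means that the inverse Hessian $D^2f^\bullet$ is everywhere the Laplacian of a weighted graph. Equivalently, the point of the central path maximizing $\langle p,x\rangle-f(x)$ satisfies the gross substitutes condition: raising $p(i)$ never raises $x(j)$ for $j\ne i$. The vertices found by the greedy algorithm behave in the same way.

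For an L-convex set, the logarithmic barrier is L-convex and has parameter at most $n(n-1)$ (Example 2.3). Our main result shows that the answer for M-convex sets is very different.

**Theorem 1.1.**

(i) *Every base polytope in $\mathbf R^n$ $(n\ge2)$ has an M-convex self-concordant barrier with parameter at most $n^{O(n)}2^{2^n}$.*

(ii) *There is a constant $c>0$ such that, for all sufficiently large $n$, some integral base polytope in $\mathbf R^n$ has no M-convex self-concordant barrier with parameter less than $2^{c\,2^n/n^{9/2}}$.*

*Hence the worst-case optimal parameter $\nu_n$ satisfies $|\log_2\log_2\nu_n-n|=O(\log n)$.*

The lower bound is far larger even than the parameter of the logarithmic barrier formed from all $2^n-2$ defining inequalities. We also bound the parameter in terms of the values of the submodular function.

**Theorem 1.2.** *Let $\rho$ be an integer-valued submodular function on $n\ge2$ elements with $\rho(\emptyset)=0$ and $|\rho|\le M$, where $M\ge1$.*

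(i) *The base polytope of $\rho$ has an M-convex self-concordant barrier with parameter at most $n^{O(n)}M$.*

(ii) *For every $m\ge2$ there is such a $\rho$, with $n=O(\log m)$ and $M=O(n^227^m)$, for which the parameter must be at least $(3/2)^m$. In particular, no bound polynomial in $n$ and $\log M$ holds.*

The upper bounds are obtained by averaging translates of the support function. This device is familiar in online learning [1], and Lévy et al. [10] used it to produce self-concordant barriers for the cube and the ball. We combine it with a determinant bound for extreme submodular functions, of the kind found in [5, 7].

The lower bound is the main part of the paper. To each face we attach an exponent, which measures how fast $f^\bullet$ falls behind the support function in the directions normal to that face. The classical lower bound on barrier parameters [14, Section 2.3] examines a single boundary point and never exceeds the dimension; for logarithmic asymptotics of general barriers see also [2]. Here the submodularity of $f^\bullet$ links the exponents of different faces. We exhibit a polytope on seven elements that forces them to grow by a factor $3/2$, and we chain exponentially many copies of it inside one base polytope. A different construction of base polytopes from prescribed faces appears in [11].

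Section 2 restates the problem in terms of the conjugate function and gives examples. The upper bounds are proved in Section 3. Section 4 introduces the exponents and derives inequalities among them, which are used in Section 5 to prove the lower bounds.

## 2 Preliminaries

### 2.1 Notation and Definitions

Let $N$ be a set of $n$ elements. We write $\chi_X$ for the characteristic vector of $X\subseteq N$, and $x(X)=\sum_{i\in X}x(i)$. Unions of disjoint sets are often written by juxtaposition, and singletons are identified with elements. We write $X+i$ and $X-i$ for $X\cup\{i\}$ and $X\setminus\{i\}$.

All set functions are finite and vanish at $\emptyset$. For a set function $\rho$, the *marginals* are the numbers $\rho(i\mid X)=\rho(X+i)-\rho(X)$ with $i\notin X$. For disjoint $I,J,X$ we put
$$\Delta(I,J\mid X)=\rho(XI)+\rho(XJ)-\rho(X)-\rho(XIJ).$$
The function $\rho$ is submodular if and only if $\Delta(i,j\mid X)\ge0$ for all $i,j,X$. It is *modular on* $[X,Z]$ if it is a constant plus an additive function on the sets between $X$ and $Z$.

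The *base polytope* of a submodular function $\rho$ is
$$\mathrm B(\rho)=\{x\in\mathbf R^N\mid x(X)\le\rho(X)\ (X\subseteq N),\ x(N)=\rho(N)\}.$$
Base polytopes are exactly the bounded M-convex sets [13, Section 3]. We use the following standard consequences of the greedy algorithm [6]. The support function $h(p)=\max\{\langle p,x\rangle\mid x\in\mathrm B(\rho)\}$ is submodular, and for a chain $\mathcal C$ of subsets of $N$,
$$h\Big(\sum_{X\in\mathcal C}\lambda_X\chi_X\Big)=\sum_{X\in\mathcal C}\lambda_X\rho(X)\qquad(\lambda_X\ge0).\tag{2.1}$$
Every edge of $\mathrm B(\rho)$ is parallel to some $\chi_i-\chi_j$ and has length $\sqrt2\,\Delta(i,j\mid X)$ for some $X$. Its normal cone contains a *wall*, that is, a cone
$$\{q\mid q(i_1)\ge\dots\ge q(i_k)=q(i_{k+1})\ge\dots\ge q(i_n)\}$$
for some ordering of $N$.

A *$\nu$-barrier* for a closed convex set $B$ is a closed convex function $f$ whose effective domain is the relative interior of $B$, which is $C^3$ there, and which satisfies
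$$|D^3f(x)[u,u,u]|\le2\,(D^2f(x)[u,u])^{3/2},\qquad (Df(x)[u])^2\le\nu\,D^2f(x)[u,u]$$
for all $u$ parallel to the affine hull of $B$. The number $\nu$ is the *parameter*. In one variable, the first inequality has the following immediate consequence:
$$\text{either }f''\equiv0,\text{ or }f''>0\text{ everywhere and }(f'')^{-1/2}\text{ is 1-Lipschitz.}\tag{2.2}$$

Let $B$ be a base polytope with support function $h$. We call a convex $C^3$ function $g:\mathbf R^N\to\mathbf R$ a *$\nu$-potential* for $B$ if, for all $p,u\in\mathbf R^N$,

**(P1)** $|D^3g(p)[u,u,u]|\le2\,(D^2g(p)[u,u])^{3/2}$,

**(P2)** $D^2g(p)[p,p]\le\nu$,

**(P3)** $\lim_{t\to\infty}g(tp)/t=h(p)$,

**(P4)** $g$ is submodular.

**Proposition 2.1.** *The M-convex $\nu$-barriers for a base polytope $B$ are exactly the conjugates of the $\nu$-potentials for $B$.*

*Proof.* The recession function of a closed proper convex function $g$ is the support function of $\operatorname{dom}g^\bullet$ [15, Theorem 13.3]. Hence (P3) says that $\operatorname{dom}g^\bullet$ has closure $B$. After a translation we may assume $\mathbf 0\in B$. Potentials and conjugates of barriers are then constant in the directions orthogonal to $B$, so we may work in the linear hull of $B$.

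On this space both barriers and potentials have positive definite Hessians, by (2.2). Indeed, a barrier tends to $+\infty$ at the boundary, and a potential is not affine on any line because $h(u)+h(-u)>0$ for $u\ne\mathbf 0$.

Consider the closed convex functions with open domain that are $C^3$, satisfy (P1), and have positive definite Hessian. By [14, Section 2.4], conjugation preserves this class; the gradient maps of conjugate functions are mutually inverse, as are the Hessians at corresponding points. The second barrier inequality at $x$ is equivalent to $\langle p,D^2f(x)^{-1}p\rangle\le\nu$ for $p=\nabla f(x)$, which is (P2). Thus $f$ is a $\nu$-barrier for $B$ if and only if $g=f^\bullet$ is a finite convex $C^3$ function with (P1)–(P3).

Finally, $g$ is affine with a fixed slope in the direction $\mathbf 1$, since $x(N)$ is constant on $B$. By the conjugacy theorem, $f$ is M-convex if and only if (P4) holds. □

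**Proposition 2.2.** *Let $g_k$ be a $\nu_k$-potential for $B_k$ and let $\lambda_k>0$, for finitely many $k$. Then $\langle p,x_0\rangle+\sum_kg_k(\lambda_kp)$ is a $(\sum_k\nu_k)$-potential for $x_0+\sum_k\lambda_kB_k$.*

*Proof.* Properties (P1) and (P4) are preserved by positive scaling of the variable and by sums. The quantities in (P2) and (P3) add. □

### 2.2 Examples

**Example 2.3 (L-convex sets).** An L-convex set is a polyhedron defined by inequalities $p(j)-p(i)\le\gamma(i,j)$ [13, Section 4.2]. On its relative interior, take the sum of $-\log(\gamma(i,j)-p(j)+p(i))$ over the inequalities that are not implicit equalities. This is a barrier with parameter at most $n(n-1)$, and it is L-convex by [13, Example 2.4]. □

**Example 2.4 (cut functions).** Consider a directed graph on $N$ with $m$ arcs and capacities $c_{ij}>0$, and let $\rho(X)$ be the total capacity of the arcs leaving $X$. The function
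$$\psi(s)=\frac s2+\frac s\pi\arctan\frac s\pi-\frac12\log(\pi^2+s^2)$$
satisfies $\psi''(s)=1/(\pi^2+s^2)$ and $\psi(ts)/t\to\max\{s,0\}$. It follows that $\psi(p(i)-p(j))$ is a $1$-potential for the segment from $\mathbf 0$ to $\chi_i-\chi_j$. By Proposition 2.2, $\sum_{(i,j)}\psi(c_{ij}(p(i)-p(j)))$ is an $m$-potential for $\mathrm B(\rho)$. Remark 4.6 shows that this bound can be exact. □

## 3 Existence of M-convex Barriers

In this section, $\alpha\lesssim\beta$ means $\alpha\le n^{c_0n}\beta$ for an absolute constant $c_0$, and $\|\cdot\|$ is the Euclidean norm.

*Proof of Theorem 1.2 (i).* Let $B=\mathrm B(\rho)$. We may assume that $B$ is not a point. Let $k(z)$ be the probability density on $\mathbf R^N$ proportional to $(1+\|z\|^2)^{-(n+1)/2}$. Its normalizing constant is $\Gamma(\frac{n+1}2)\pi^{-(n+1)/2}$, which lies between $n^{-O(n)}$ and $n^{O(n)}$. Define
$$g_0(p)=\int\{h(p+z)-h(z)\}\,k(z)\,dz.$$
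The integral converges because $h$ is Lipschitz. The function $g_0$ is convex and submodular, and it satisfies (P3) by dominated convergence. It is smooth because $\nabla g_0=(\nabla h)*k$.

For an edge $e$ of $B$, let $\ell_e$ be its length, $a_e$ a unit vector along it, and $C_e\subseteq a_e^\perp$ its normal cone. There are at most $n\cdot n!$ edges, and $1\le\ell_e\le6M$. The gradient of $h$ is constant in the interior of the normal cone of each vertex, and jumps by $\pm\ell_ea_e$ across $C_e$. Therefore
$$D^2g_0(p)[u,u]=\sum_e\ell_e\,\omega_e(p)\langle a_e,u\rangle^2,\qquad \omega_e(p)=\int_{C_e}k(p-q)\,dq,\tag{3.1}$$
where the integral is $(n-1)$-dimensional.

Fix $p$ and $u$. For a closed convex set $Q$, put $r(Q)=(1+\operatorname{dist}(p,Q)^2)^{1/2}$, and write $r_e=r(C_e)$. If $Q$ has dimension $d\le n-1$ and $\beta\ge n+1$, then
$$\int_Q(1+\|p-q\|^2)^{-\beta/2}\,dq\le4^n\,r(Q)^{d-\beta}.\tag{3.2}$$
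Indeed, for $s=0,1,\dots$, the part of $Q$ on which $2^sr(Q)\le(1+\|p-q\|^2)^{1/2}<2^{s+1}r(Q)$ has volume at most $(2^{s+2}r(Q))^d$. Summing over $s$ gives (3.2).

**Claim 1.** $r_e^{-2}\lesssim\omega_e(p)\lesssim r_e^{-2}$.

[Proof of Claim 1] The upper bound follows from (3.2). Let $q_0$ be the point of $C_e$ nearest to $p$, and let $W$ be the intersection of a wall in $C_e$ with the cube $[0,n^{-1/2}]^N$. The volume of $W$ is at least $n^{-(n-1)/2}/(n-1)!$. The set $q_0+r_eW$ lies in $C_e$, and $1+\|p-q\|^2\le4r_e^2$ on it. Integrating over this set gives the lower bound. [End of Claim 1]

Put $\xi=\max_e|\langle a_e,u\rangle|/r_e$. By (3.1), Claim 1 and $\ell_e\ge1$, we have $\xi^2\lesssim D^2g_0(p)[u,u]$.

**Claim 2.** $|D\omega_e(p)[u]|\lesssim\xi\,\omega_e(p)$.

[Proof of Claim 2] Write $u=\langle a_e,u\rangle a_e+u'$. Since $\|\nabla k(z)\|\lesssim(1+\|z\|^2)^{-(n+2)/2}$, (3.2) shows that the first component contributes $\lesssim|\langle a_e,u\rangle|r_e^{-3}\le\xi r_e^{-2}$.

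By the divergence theorem in $a_e^\perp$, the component $u'$ contributes
$$-\sum_Q\langle b_Q,u\rangle\int_Qk(p-q)\,dq,$$
where $Q$ runs over the facets of $C_e$, and $b_Q\in a_e^\perp$ is the outer unit normal of $Q$. Each such facet is the normal cone of a two-dimensional face containing $e$. Hence $Q=C_e\cap C_{e'}$ for an edge $e'$ adjacent to $e$, and $b_Q$ is parallel to $a_{e'}-\langle a_e,a_{e'}\rangle a_e$. Since both edges have directions of the form $\chi_i-\chi_j$, we have $|\langle a_e,a_{e'}\rangle|\le1/2$. Using $r(Q)\ge\max\{r_e,r_{e'}\}$, we obtain
$$|\langle b_Q,u\rangle|\le2|\langle a_e,u\rangle|+2|\langle a_{e'},u\rangle|\le4\xi\,r(Q).$$
By (3.2), each facet contributes $\lesssim\xi\,r(Q)^{-2}\le\xi r_e^{-2}$. The number of facets is at most the number of edges, so the claim follows from Claim 1. [End of Claim 2]

Differentiating (3.1) and using Claim 2, we find a number $\kappa$, depending only on $n$, with $1\le\kappa\lesssim1$ and
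$$|D^3g_0(p)[u,u,u]|\le2\sqrt\kappa\,(D^2g_0(p)[u,u])^{3/2}.$$
Moreover, $|\langle a_e,p\rangle|\le r_e$ because $C_e\subseteq a_e^\perp$. Thus $D^2g_0(p)[p,p]\lesssim\sum_e\ell_e\lesssim M$. It follows that $g(p)=\kappa g_0(p/\kappa)$ is a $\nu$-potential for $B$ with $\nu\lesssim M$, and Proposition 2.1 applies. □

*Proof of Theorem 1.1 (i).* The submodular functions that vanish on all singletons form a pointed cone in a space of dimension $d=2^n-n-1$. Each extreme ray is determined by $d-1$ independent equations $\Delta(i,j\mid X)=0$, whose coefficient vectors are integral and have norm at most $2$. By Cramer's rule and Hadamard's inequality, the ray has an integer generator with values at most $2^{d-1}$ in absolute value.

By Carathéodory's theorem, any submodular $\rho$ is an additive function plus a positive combination $\sum_k\lambda_k\rho_k$ of at most $d$ such generators. The greedy algorithm is linear in $\rho$, so $\mathrm B(\rho)=x_0+\sum_k\lambda_k\mathrm B(\rho_k)$ for some $x_0$. Theorem 1.2 (i) and Propositions 2.1 and 2.2 give an M-convex barrier with parameter $\lesssim d\,2^{d-1}\le2^{2^n}$. □

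## 4 Exponents of an M-convex Barrier

Throughout this section, $g$ is a $\nu$-potential for $B=\mathrm B(\rho)$. We extract from $g$ finitely many numbers that satisfy linear inequalities depending only on which of the quantities $\Delta(I,J\mid X)$ vanish.

**Theorem 4.1.** *There are numbers $E(I,J\mid X)$, indexed by triples of disjoint subsets of $N$, with the following properties for all disjoint $I,J,K,X$.*

**(E1)** *$0\le E(I,J\mid X)\le\nu$. If $\Delta(I,J\mid X)>0$, then $E(I,J\mid X)\ge1$.*

**(E2)** *If $\Delta(I,J\mid X)=0$, then $E(I,K\mid X)\le E(I,K\mid XJ)$ and*
$$E(I,K\mid X)+E(J,K\mid X)\le E(IJ,K\mid X)\le E(I,K\mid XJ)+E(J,K\mid XI).$$

**(E3)** *If $\Delta(J,K\mid XI)=0$, then $E(I,K\mid XJ)\le E(I,K\mid X)$ and*
$$E(I,J\mid XK)+E(I,K\mid XJ)\le E(I,JK\mid X)\le E(I,J\mid X)+E(I,K\mid X).$$

**(E4)** *If $\Delta(I,K\mid XJ)=0$, then $E(I,K\mid X)\le E(I,J\mid X)+E(J,K\mid X)$.*

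### 4.1 Definition of the Exponents

Put $\varphi=h-g$. The function $t\mapsto g(tp)$ is convex, its derivative tends to $h(p)$ by (P3), and its second derivative is at most $\nu/t^2$ by (P2). Integrating from $t$ to $\infty$ gives
$$0\le\frac d{dt}\varphi(tp)=h(p)-\langle p,\nabla g(tp)\rangle\le\frac\nu t\qquad(t>0).\tag{4.1}$$
Consequently,
$$\varphi(p)\ge\varphi(\mathbf 0),\qquad|\varphi(\lambda p)-\varphi(p)|\le\nu|\log\lambda|\quad(\lambda>0).\tag{4.2}$$
By a diagonal argument, there is a sequence $t_k\to\infty$ such that
$$\eta(p)=\lim_{k\to\infty}\frac{\varphi(t_kp)}{\log t_k}\in[0,\nu]$$
exists for every $p\in\mathbf Z^N$. Let $F(p)$ be the face of $B$ on which $\langle p,\cdot\rangle$ is maximized.

**Lemma 4.2.** *Let $p,q\in\mathbf Z^N$.*

(i) *If $F(p)\subseteq F(q)$, then $\eta(p)\ge\eta(q)$.*

(ii) *If $h(p)+h(q)=h(p\wedge q)+h(p\vee q)$, then $\eta(p)+\eta(q)\le\eta(p\wedge q)+\eta(p\vee q)$.*

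*Proof.* (i): For small $\lambda>0$ we have $F(p-\lambda q)\subseteq F(p)\subseteq F(q)$, and hence $h(p)=\lambda h(q)+h(p-\lambda q)$. For $0<\varepsilon<1$, the convexity of $g$ gives
$$\varphi(tp)\ge(1-\varepsilon)\,\varphi\Big(\frac{t\lambda q}{1-\varepsilon}\Big)+\varepsilon\,\varphi\Big(\frac{t(p-\lambda q)}\varepsilon\Big).$$
By (4.2), the right-hand side is at least $(1-\varepsilon)\varphi(tq)-O(1)$ as $t\to\infty$. Thus $\eta(p)\ge(1-\varepsilon)\eta(q)$ for every $\varepsilon$.

(ii): Subtract the submodular inequality for $g$ at $tp,tq$ from the equation for $h$. Then divide by $\log t$ and let $t=t_k\to\infty$. □

For a chain $\mathcal C$, put $\eta(\mathcal C)=\eta(\sum_{X\in\mathcal C}\chi_X)$. By (2.1), the face $F(\sum_{X\in\mathcal C}\lambda_X\chi_X)$ equals $\{x\in B\mid x(X)=\rho(X)\ (X\in\mathcal C)\}$ for all positive $\lambda_X$. By Lemma 4.2 (i), the value $\eta(\mathcal C)$ is therefore unchanged by repeating members of $\mathcal C$ or by adding $\emptyset$ or $N$. We define
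$$E(I,J\mid X)=\eta(X,XI,XIJ)-\eta(X,XIJ).$$

**Lemma 4.3.** *We have $0\le E(I,J\mid X)\le\nu$. Moreover, $E(I,J\mid X)=0$ if $\Delta(I,J\mid X)=0$, and $E(I,J\mid X)\ge1$ otherwise.*

*Proof.* The first assertion follows from Lemma 4.2 (i). Write $\Delta=\Delta(I,J\mid X)$. If $x\in B$ is tight at $X$ and $XIJ$, then $x(XI)+x(XJ)=\rho(XI)+\rho(XJ)-\Delta$. When $\Delta=0$, it follows that $x$ is tight at $XI$. The two chains then define the same face, so $E(I,J\mid X)=0$.

Suppose that $\Delta>0$. For large $t$, put
$$p_s=t(\chi_X+\chi_{XIJ})+s\chi_I,\qquad\psi(s)=g(p_s).$$
By (2.1), $h(p_s)-h(p_0)$ equals $\alpha s$ on $[0,t]$ and $\beta s$ on $[-t,0]$, where $\alpha=\rho(XI)-\rho(X)$ and $\beta=\rho(XIJ)-\rho(XJ)=\alpha-\Delta$. The point $x=\nabla g(p_s)$ lies in $B$ by (P3), and $\langle p_s,x\rangle\ge h(p_s)-\nu$ by (4.1). Hence
$$(s'-s)\psi'(s)=\langle p_{s'}-p_s,x\rangle\le h(p_{s'})-h(p_s)+\nu\qquad(s,s'\in\mathbf R).\tag{4.3}$$

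Put $s_0=4(\nu+1)/\Delta$. Taking $s=\pm s_0$ and $s'=0$ in (4.3) yields
$$\psi'(s_0)-\psi'(-s_0)\ge\Delta-2\nu/s_0\ge\Delta/2.$$
Thus $\psi''\ge\Delta/(4s_0)$ at some point of $[-s_0,s_0]$. By (2.2), we have $\psi''(s)\ge(s+s_1)^{-2}$ for $s\ge0$, where $s_1=s_0+(4s_0/\Delta)^{1/2}$ does not depend on $t$.

Taking $s=t/2$ and $s'=t$ in (4.3) yields $\alpha\ge\psi'(t/2)-2\nu/t$. Therefore
$$\varphi(p_{t/2})-\varphi(p_0)=\int_0^{t/2}(\alpha-\psi'(s))\,ds\ge\int_0^{t/2}s\,\psi''(s)\,ds-\nu\ge\log t-O(1).$$
Since $p_{t/2}=\frac t2(\chi_X+\chi_{XI}+2\chi_{XIJ})$, this inequality and (4.2) give $E(I,J\mid X)\ge1$. □

### 4.2 Inequalities among the Exponents

**Lemma 4.4.** *For disjoint $I,J,K,X$ we have*
$$E(I,J\mid X)+E(IJ,K\mid X)=E(I,JK\mid X)+E(J,K\mid XI),\tag{4.4}$$
$$E(I,J\mid X)\le E(I,JK\mid X),\qquad E(J,K\mid XI)\le E(IJ,K\mid X).\tag{4.5}$$

*Proof.* Let $\mathcal C\cup\{Y,Z\}$ be a chain with $Y\subseteq Z$, and put $p=\sum_{X\in\mathcal C}\chi_X$. The vectors $p+\chi_Y+\chi_Z$ and $p+\mathbf 1$ have meet $p+\chi_Z$ and join $p+\mathbf 1+\chi_Y$. By (2.1), Lemma 4.2 (ii) applies to them and gives
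$$\eta(\mathcal C\cup\{Y,Z\})+\eta(\mathcal C)\le\eta(\mathcal C\cup\{Y\})+\eta(\mathcal C\cup\{Z\}).\tag{4.6}$$
Suppose in addition that $Y\subseteq Y'\subseteq Z$ for some $Y'\in\mathcal C$. The vectors $p+\chi_Y+\chi_{Y'}$ and $p+\chi_Z$ have meet $p+\chi_{Y'}$ and join $p+\chi_Y+\chi_Z$. Lemma 4.2 (ii) now gives the reverse inequality, so (4.6) holds with equality.

Number the sets $X,XI,XIJ,XIJK$ by $0,1,2,3$, and indicate subchains by subscripts. The equality case of (4.6), applied to the subchains $02$ and $13$, shows that
$$E(I,J\mid X)=\eta_{0123}-\eta_{023},\qquad E(J,K\mid XI)=\eta_{0123}-\eta_{013}.$$
By definition, $E(IJ,K\mid X)=\eta_{023}-\eta_{03}$ and $E(I,JK\mid X)=\eta_{013}-\eta_{03}$. This proves (4.4). Both inequalities in (4.5) amount to $\eta_{0123}+\eta_{03}\le\eta_{013}+\eta_{023}$, which is a case of (4.6). □

*Proof of Theorem 4.1.* Property (E1) is contained in Lemma 4.3. Below we omit $X$ from the notation $E(\cdot,\cdot\mid X\cdots)$, and put $p=\chi_X+\chi_{XIJK}$.

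(E2): Since $\Delta(I,J\mid X)=0$, Lemma 4.2 (ii) applies to $p+\chi_{XI}$ and $p+\chi_{XJ}$. It gives
$$E(I,JK)+E(J,IK)\le E(IJ,K).\tag{4.7}$$
As $E(I,J)=E(J,I)=0$, equation (4.4) gives
$$E(IJ,K)=E(I,JK)+E(J,K\mid I)=E(J,IK)+E(I,K\mid J).\tag{4.8}$$
From (4.5), (4.7) and (4.8) we obtain
$$E(I,K)\le E(I,JK)\le E(I,K\mid J).$$
This proves the first inequality of (E2), and with (4.8) it proves the upper bound on $E(IJ,K)$. The lower bound follows from (4.7) and (4.5).

(E3): Since $\Delta(J,K\mid XI)=0$, Lemma 4.2 (ii) applies to $p+\chi_{XIJ}$ and $p+\chi_{XIK}$. It gives
$$E(IJ,K)+E(IK,J)\le E(I,JK).\tag{4.9}$$
As $E(J,K\mid I)=E(K,J\mid I)=0$, equation (4.4) gives
$$E(I,JK)=E(I,J)+E(IJ,K)=E(I,K)+E(IK,J).\tag{4.10}$$
From (4.5), (4.9) and (4.10) we obtain
$$E(I,K\mid J)\le E(IJ,K)\le E(I,K).\tag{4.11}$$
This proves the first inequality of (E3), and with (4.10) it proves the upper bound on $E(I,JK)$. The lower bound follows from (4.9) and (4.5).

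(E4): By (4.5), (4.4) and nonnegativity,
$$E(I,K)\le E(I,JK)\le E(I,J)+E(IJ,K).$$
Since $\Delta(I,K\mid XJ)=0$, (4.11) holds with $I$ and $J$ interchanged. It gives $E(IJ,K)\le E(J,K)$. □

Splitting off one element at a time in (E2) and (E3) yields the following.

**Corollary 4.5.** *Let $I,K,X$ be disjoint, with $I$ and $K$ nonempty.*

(i) *If $\rho$ is modular on $[X,XI]$, then*
$$\sum_{i\in I}E(i,K\mid X)\le E(I,K\mid X)\le\sum_{i\in I}E(i,K\mid XI-i).$$

(ii) *If $\rho$ is modular on $[XI,XIK]$, then*
$$\sum_{j\in K}E(I,j\mid XK-j)\le E(I,K\mid X)\le\sum_{j\in K}E(I,j\mid X).$$

**Remark 4.6.** Partition $N$ into nonempty sets $L$ and $R$, and let $\rho(Y)=|L\cap Y|\,|R\setminus Y|$. This is the cut function of the complete bipartite graph directed from $L$ to $R$. Since $\Delta(i,j\mid R-j)=1$ for $i\in L$ and $j\in R$, Corollary 4.5 and (E1) give
$$\nu\ge E(L,R\mid\emptyset)\ge\sum_{i\in L}\sum_{j\in R}E(i,j\mid R-j)\ge|L||R|.$$
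By Example 2.4, the optimal parameter of an M-convex barrier is exactly $|L||R|$. For a balanced partition it is $\lfloor n^2/4\rfloor$. □

## 5 The Lower Bound

The lower bounds stated in Section 1 follow from the next theorem.

**Theorem 5.1.** *Let $r\ge3$, $1\le m\le\binom r{\lfloor r/2\rfloor}$, and $n\ge r+4\lceil\log_2r\rceil+233$. There is an integer-valued submodular function $\rho$ on $n$ elements, with $|\rho|=O(n^227^m)$, such that every M-convex $\nu$-barrier for $\mathrm B(\rho)$ has $\nu\ge(3/2)^m$.*

The ground set will be $N=V\cup S$ with $|V|=7$. Fixing a subset $T\subseteq S$, called an address, selects a submodular function on $V$. Section 5.1 describes these functions, Section 5.2 joins them into one function on $N$, and Section 5.3 follows the exponents through the construction.

### 5.1 Building Blocks

For an ordered pair $a=(i,j)$ of distinct elements of $V$, let $\delta_a(Y)=1$ if $i\in Y$ and $j\notin Y$, and $\delta_a(Y)=0$ otherwise. There are $42$ such pairs.

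A *split* is a partition $\theta=(L,R,z)$ of $V$ into two $3$-element sets and one element. There are $140$ splits. For $Y\subseteq V$, put
$$\gamma_\theta(Y)=\begin{cases}|L\cap Y|\,|R\setminus Y|&(z\notin Y),\\ 3\,|R\setminus Y|&(z\in Y).\end{cases}$$
This function is submodular, because it is the sum of $\min\{1,|Y\cap\{i,j,z\}|\}-|Y\cap\{j\}|$ over $i\in L$ and $j\in R$. Its marginals are at most $9$ in absolute value.

We define a directed graph whose nodes carry submodular functions on $V$. For each $l=0,\dots,m-1$ there are two kinds of nodes:

- a node $[l,a,k]$ carrying $27^k\delta_a$, for each pair $a$ and each $k\in\{l,l+1\}$;
- a node $[l,\theta]$ carrying $27^l\gamma_\theta$, for each split $\theta$.

Each arc has a label $(i,j,X)$, where $i,j\in V$ are distinct and $X\subseteq V\setminus\{i,j\}$. With $\theta=(L,R,z)$, $i\in L$ and $j\in R$, the arcs are as follows.

| Kind | Arc | Label |
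|---|---|---|
| (A1) | $[l,(i,j),l]\to[l,\theta]$ | $(i,j,R-j)$ |
| (A2) | $[l,\theta]\to[l,(i,z),l+1]$ | $(i,z,L-i)$ |
| (A3) | $[l,\theta]\to[l,(z,j),l+1]$ | $(z,j,\emptyset)$ |
| (A4) | $[l,a,l+1]\to[l+1,a,l+1]\quad(l<m-1)$ | $(a,\emptyset)$ |

Put $\Lambda=27^m$. All marginals of the node functions lie in $[-\Lambda,\Lambda]$.

**Lemma 5.2.** *Consider an arc with label $(i,j,X)$ whose tail carries $\alpha$ and whose head carries $\beta$. There is an integer-valued submodular function $\sigma$ on $V$, with marginals in $[-11\Lambda,11\Lambda]$, such that*
$$\sigma(u\mid Y)\le\min\{\alpha(u\mid Y),\beta(u\mid Y)\}\qquad(u\notin Y),\tag{5.1}$$
$$\sigma(i\mid X)=\alpha(i\mid X),\qquad\sigma(j\mid X+i)=\beta(j\mid X+i).\tag{5.2}$$

*Proof.* We first define a function $\tau$ on the subsets of $\{i,j\}$ by its marginals
$$\tau(i\mid\emptyset)=\alpha(i\mid X),\qquad\tau(i\mid j)=\alpha(i\mid X)-d,$$
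$$\tau(j\mid i)=\beta(j\mid X+i),\qquad\tau(j\mid\emptyset)=\beta(j\mid X+i)+d.$$
These values are consistent, and $\tau$ is submodular if $d\ge0$. We choose $d$ so that the marginals of $\tau$ lie in $[-\Lambda,\Lambda]$ and
$$\tau(u\mid Z)\le\min\{\alpha(u\mid XZ),\beta(u\mid XZ)\}\qquad(Z\subseteq\{i,j\},\ u\in\{i,j\}\setminus Z).\tag{5.3}$$

[Case 1: (A1) or (A4)] The functions $\alpha$ and $\beta$ agree on the four sets between $X$ and $X+i+j$. For (A1), both take the value $27^l$ at $X+i$ and vanish on the other three sets. With $d=\alpha(i\mid X)-\alpha(i\mid X+j)$, (5.3) holds with equality.

[Case 2: (A2) or (A3)] Put $\mu=9\cdot27^l$. The marginals of $\alpha$ lie in $[-\mu,\mu]$, and $\beta=3\mu\,\delta_{(i,j)}$. Take $d=2\mu$. Then
$$\tau(i\mid\emptyset)\le\mu,\qquad-3\mu\le\tau(i\mid j)\le-\mu,\qquad\tau(j\mid i)=-3\mu,\qquad\tau(j\mid\emptyset)=-\mu.$$
The corresponding marginals of $\beta$ are $3\mu,0,-3\mu,0$. Hence (5.3) holds.

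Now define
$$\sigma(Y)=\tau(Y\cap\{i,j\})-2\Lambda\,|Y\setminus\{i,j\}|-2\Lambda\,|Y\cap\{i,j\}|\cdot|Y\setminus(X+i+j)|.$$
Each term is submodular, (5.2) holds, and the marginals are at most $11\Lambda$ in absolute value.

If $u\notin\{i,j\}$ or $Y\not\subseteq X+i+j$, then $\sigma(u\mid Y)\le-\Lambda$, which gives (5.1). Otherwise put $Z=Y\cap\{i,j\}$, so that $Y\subseteq XZ$ and $\sigma(u\mid Y)=\tau(u\mid Z)$. Then (5.1) follows from (5.3) and the submodularity of $\alpha$ and $\beta$. □

### 5.2 Joining the Blocks

We need a long sequence of sets in which each step is isolated from the rest, in the spirit of snake-in-the-box codes.

**Lemma 5.3.** *A set of $r+4\lceil\log_2r\rceil+2$ elements has distinct subsets $P_0,\dots,P_{m-1}$ of equal size such that, for $l<m-1$, the set $P_l\cup P_{l+1}$ has $|P_l|+1$ elements and contains no other member of the sequence.*

*Proof.* List all $\lfloor r/2\rfloor$-subsets of an $r$-set as $Q_1,\dots,Q_q$, so that consecutive sets differ by one exchange. The revolving-door order has this property [8, Section 7.2.1.3].

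Put $b=2\lceil\log_2r\rceil$, and give the two-element subsets of the $r$-set distinct binary names of length $b$. Let $w_k$ be the name of the symmetric difference $Q_k\triangle Q_{k+1}$, followed by the digit $1$. Note that $w_{k-1}\ne w_k$, since $Q_{k-1}\ne Q_{k+1}$.

We encode a binary word $w$ of length $b+1$ by its graph, a subset of $\{1,\dots,b+1\}\times\{0,1\}$. A pair $(Q,w)$ is then a subset of a set of $r+2b+2$ elements. Consider the walk
$$(Q_1,w_1),\ (Q_2,w_1),\ \dots,\ (Q_2,w_2),\ (Q_3,w_2),\ \dots,\ (Q_q,w_{q-1}).$$
To pass from $(Q_k,w_{k-1})$ to $(Q_k,w_k)$, we change the last digit to $0$, change the other differing digits one at a time, and restore the last digit. The walk has at least $q\ge m$ members, all distinct and of equal size.

In a step that changes one digit, the union contains only the two pairs involved. Consider a step from $(Q_k,w_k)$ to $(Q_{k+1},w_k)$, and a member $(Q_{k'},w)$ contained in the union. Then $w=w_k$. Since this word ends in $1$, it equals $w_{k'-1}$ or $w_{k'}$. Hence $Q_{k'}$ contains exactly one element of $Q_k\triangle Q_{k+1}$. As $Q_{k'}\subseteq Q_k\cup Q_{k+1}$, it is $Q_k$ or $Q_{k+1}$. The first $m$ members of the walk are therefore as required. □

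Let $S$ consist of the ground set of Lemma 5.3, the $84$ symbols $(a,0)$ and $(a,1)$, the $140$ splits, and enough unused elements to make $|V|+|S|=n$. Give each node $v$ an *address* $T_v\subseteq S$ by
$$T_{[l,a,k]}=P_l+(a,k\bmod2),\qquad T_{[l,\theta]}=P_l+\theta.$$
The addresses are distinct and have a common size $s$.

For an arc $v\to v'$, we call $T_v\cup T_{v'}$ its *link*. A link has $s+1$ elements and contains no address other than $T_v$ and $T_{v'}$. This is clear for (A1)–(A3), and follows from Lemma 5.3 for (A4). In particular, distinct arcs have distinct links.

Put $\Lambda'=11\Lambda$. For $T\subseteq S$, define a submodular function $\rho_T$ on $V$ as follows.

- If $T=T_v$, then $\rho_T$ is the function carried by $v$.
- If $T$ is the link of an arc, then $\rho_T$ is the function $\sigma$ of Lemma 5.2 for that arc.
- For every other $T$, put $\rho_T(Y)=\Lambda'|Y|$ if $|T|\le s$, and $\rho_T(Y)=-\Lambda'|Y|$ if $|T|>s$.

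Finally, define
$$\rho(Y\cup T)=\rho_T(Y)-14\Lambda'|T|^2\qquad(Y\subseteq V,\ T\subseteq S).$$
This function is integer-valued, with $\rho(\emptyset)=0$ and $|\rho|=O(n^227^m)$.

**Lemma 5.4.** *The function $\rho$ is submodular.*

*Proof.* We check that $\Delta(u,u'\mid YT)\ge0$ for all single elements $u,u'$.

If $u,u'\in V$, this is the submodularity of $\rho_T$. If $u,u'\in S$, the quadratic term contributes $28\Lambda'$, and each of the four other terms is at most $7\Lambda'$ in absolute value.

If $u\in V$ and $u'\in S$, then
$$\Delta(u,u'\mid YT)=\rho_T(u\mid Y)-\rho_{T+u'}(u\mid Y).\tag{5.4}$$
All marginals here lie in $[-\Lambda',\Lambda']$. Hence (5.4) is nonnegative if $\rho_T=\Lambda'|\cdot|$ or $\rho_{T+u'}=-\Lambda'|\cdot|$. In the only remaining case, $T$ is an address and $T+u'$ is a link. Then $T$ is the address of an end of the corresponding arc, and (5.1) applies. □

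### 5.3 Growth of the Exponents

*Proof of Theorem 5.1.* Suppose that $\mathrm B(\rho)$ has an M-convex $\nu$-barrier. Let $E$ be given by Proposition 2.1 and Theorem 4.1. For a node $v$ and disjoint $I,J,X\subseteq V$, write
$$E_v(I,J\mid X)=E(I,J\mid T_vX),$$
and omit $X$ when it is empty. Since $\Delta(I,J\mid T_vX)$ is computed from the function carried by $v$, the results of Section 4 apply to $E_v$ and that function.

**Claim 1.** If $v\to v'$ has label $(i,j,X)$, then $E_v(i,j\mid X)\le E_{v'}(i,j\mid X)$.

[Proof of Claim 1] Write the link as $U=T_v+t=T_{v'}+t'$. By (5.4) and (5.2),
$$\Delta(i,t\mid T_vX)=0,\qquad\Delta(t',j\mid T_{v'}X+i)=0.$$
The first inequalities of (E2) and (E3) give
$$E(i,j\mid T_vX)\le E(i,j\mid UX)\le E(i,j\mid T_{v'}X).$$
[End of Claim 1]

**Claim 2.** If $v=[l,(i,j),k]$, then $E_v(i,j\mid X)$ does not depend on $X\subseteq V\setminus\{i,j\}$.

[Proof of Claim 2] The function carried by $v$ does not depend on any element $u\notin\{i,j\}$. Thus $\Delta(i,u\mid T_vX)=\Delta(u,j\mid T_vX+i)=0$ for $u\in V\setminus(X+i+j)$. By (E2) and (E3), we have $E_v(i,j\mid X)=E_v(i,j\mid X+u)$. [End of Claim 2]

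For a pair $a=(i,j)$, define
$$c_l(a)=E_{[l,a,l]}(i,j)\quad(0\le l<m),\qquad c_m(a)=E_{[m-1,a,m]}(i,j).$$
By (E1), we have $c_0(a)\ge1$ and $c_m(a)\le\nu$. By Claim 1 for (A4), and by definition when $l=m-1$,
$$E_{[l,a,l+1]}(i,j)\le c_{l+1}(a)\qquad(0\le l<m).\tag{5.5}$$

Fix $l<m$ and a split $\theta=(L,R,z)$, and put $w=[l,\theta]$. The function $\gamma_\theta$ is modular on $[\emptyset,L]$, on $[\{i\},R+i]$ for each $i\in L$, and on $[\{z\},V]$. In particular, $\Delta(L,R\mid T_w+z)=0$. Therefore
$$\begin{aligned}
\sum_{i\in L}\sum_{j\in R}c_l(i,j)
&\le\sum_{i\in L}\sum_{j\in R}E_w(i,j\mid R-j)&&\text{by Claims 1 and 2 for (A1)}\\
&\le\sum_{i\in L}E_w(i,R)\le E_w(L,R)&&\text{by Corollary 4.5}\\
&\le E_w(L,z)+E_w(z,R)&&\text{by (E4)}\\
&\le\sum_{i\in L}E_w(i,z\mid L-i)+\sum_{j\in R}E_w(z,j)&&\text{by Corollary 4.5}\\
&\le\sum_{i\in L}c_{l+1}(i,z)+\sum_{j\in R}c_{l+1}(z,j).
\end{aligned}$$
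The last step uses Claims 1 and 2 for (A2) and (A3), together with (5.5).

The first expression has nine terms and the last has six. Let $\bar c_l$ be the mean of $c_l(a)$ over all $42$ pairs. Averaging over all splits, we obtain $9\bar c_l\le6\bar c_{l+1}$ by symmetry. Hence
$$\nu\ge\bar c_m\ge(3/2)^m\,\bar c_0\ge(3/2)^m.\qquad\square$$

*Proof of Theorems 1.1 (ii) and 1.2 (ii).* For large $n$, apply Theorem 5.1 with
$$r=n-4\lceil\log_2n\rceil-233,\qquad m=\binom r{\lfloor r/2\rfloor}=\Omega(2^r/\sqrt r)=\Omega(2^n/n^{9/2}).$$
The base polytope of an integer-valued submodular function is integral, so Theorem 1.1 (ii) follows. For Theorem 1.2 (ii), take the least $r\ge3$ with $\binom r{\lfloor r/2\rfloor}\ge m$, and the least $n$ allowed by Theorem 5.1. Then $n=O(\log m)$. □

**Remark 5.5.** Suppose that every extreme ray of the cone in the proof of Theorem 1.1 (i) has an integer generator with values at most $M$ in absolute value. That proof then gives $\nu_n\le n^{O(n)}M$. By Theorem 1.1 (ii), we must have $M\ge2^{\Omega(2^n/n^{9/2})}$ for large $n$. Thus the doubly exponential size allowed by Cramer's rule does occur among extreme submodular functions. □

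**Remark 5.6.** Our construction uses submodular functions with very large values, and does not settle the case of matroids. For matroid base polytopes, Theorem 1.2 (i) gives parameter $n^{O(n)}$. We do not know whether a polynomial parameter always suffices for them. □

## References

[1] Abernethy, J., Lee, C., Tewari, A. (2015): Fighting bandits with a new kind of smoothness. Advances in Neural Information Processing Systems **28**

[2] Allamigeon, X., Gaubert, S., Vandame, N. (2022): No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186

[3] Bubeck, S., Eldan, R. (2014): The entropic barrier: a simple and optimal universal self-concordant barrier. arXiv:1412.1587

[4] Chewi, S. (2021): The entropic barrier is $n$-self-concordant. arXiv:2112.10947

[5] Csirmaz, L. (2026): On the supremum of singleton ratios in submodular functions. arXiv:2604.23634

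[6] Fujishige, S. (2005): Submodular Functions and Optimization, 2nd ed. Elsevier, Amsterdam

[7] Haiman, M., Yao, Y. (2023): Irreducibility of generalized permutohedra, supermodular functions, and balanced multisets. arXiv:2303.05751

[8] Knuth, D.E. (2011): The Art of Computer Programming, Vol. 4A. Addison-Wesley, Upper Saddle River, NJ

[9] Lee, Y.T., Yue, M.-C. (2021): Universal barrier is $n$-self-concordant. Math. Oper. Res. **46**, 1129–1148

[10] Lévy, L., Valeau, J.-L., Akhavan, A., Rebeschini, P. (2026): Self-concordant perturbations for linear bandits. Proc. Mach. Learn. Res. **336**, 4635–4673

[11] Loho, G., Padrol, A., Poullot, G. (2025): Many rays of the submodular cone. arXiv:2510.03177

[12] Murota, K. (2003): Discrete Convex Analysis. SIAM, Philadelphia

[13] Murota, K., Shioura, A. (2002): M-convex and L-convex functions over the real space — two conjugate classes of combinatorial convex functions. Technical Report METR 2002-09, University of Tokyo

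[14] Nesterov, Yu., Nemirovskii, A. (1994): Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia

[15] Rockafellar, R.T. (1970): Convex Analysis. Princeton Univ. Press, Princeton
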